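# The Entropy of Low-Density Parity-Check Codes under Worst-Case Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that in a random low-density parity-check code of length $N$ with bounded degrees, the entropy left by *every* erasure pattern equals a count of unknowns minus equations, up to $O(N/\log N)$. The error is $O(N\log\log N/\log N)$ if an adversary also chooses the field and the nonzero coefficients. For regular codes with degrees $2\le\ell<k$, the order $N/\log N$ is exact, and for small $\delta$ an error $\delta N$ occurs in a fraction $N^{-\delta N+o(N)}$ of the codes. For these codes we deduce that the two-temperature potential of Mora and Rivoire satisfies $\psi(x,y)=y\phi(x)$ for all $x\ge0$ and all real $y$.

## I. Introduction

On the binary erasure channel (BEC), decoding a linear code is a problem of linear algebra. The code is the kernel of an $M\times N$ *parity-check matrix* $A$, and the noise is a set $\xi$ of erased bits, containing each bit independently with probability $p$. If $A_\xi$ denotes the erased columns, the receiver is left with $2^{S(\xi)}$ candidate codewords, where
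$$S(\xi)=|\xi|-\operatorname{rank}A_\xi$$
is the *entropy*.

For low-density parity-check (LDPC) codes [9], this rank is usually evaluated by counting. Iterative decoding leaves a *core* of $N_c$ bits and $M_c$ checks. For a typical regular code and a typical noise, $S=\max(0,N_c-M_c)+o(N)$ [14]. Mora and Rivoire [15, 16] proposed to obtain error exponents from the large deviations of $S$, through the potential
$$\psi(x,y)=\lim_{N\to\infty}\frac1N\log \mathbb E_{A}\Big[\big(\mathbb E_\xi\, 2^{xS}\big)^y\Big],\qquad \phi(x)=\psi(x,1) \tag{1}$$
(logarithms are in base 2). The parameter $x$ selects rare noises, and $y$ selects rare codes. As they point out, their cavity calculation follows the count $N_c-M_c$ in place of the real entropy. Counting is thus used in exactly the situations that the typical-case theorem leaves out. This raises a question: *how rare must the noise and the code be before counting stops giving the entropy?*

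The strongest result we know of in this direction is the rank formula of Coja-Oghlan, Ergür, Gao, Hetterich and Rolvien [5], conjectured by Lelarge [12]. It states that the rank of a sparse random matrix agrees, up to $o(N)$ and in probability, with the matching number of its graph, which was computed in [4]. The field is arbitrary, and the coefficients are drawn independently of the graph. This is again a typical-case statement. Martingale inequalities [14] bound the probability of a deviation $\varepsilon N$ by $2^{-c\varepsilon^2N}$, which is too large to be summed over the $2^N$ erasure patterns, or to be neglected in (1).

In this note we answer the question, with the count taken over the best subset of the erased bits. For a typical code with bounded degrees, no erasure pattern makes the count wrong by more than $O(N/\log N)$, and the codes where some pattern produces an error $\delta N$ are superexponentially rare (Theorem 1). For regular ensembles both estimates are sharp, the second for small $\delta$ (Theorem 2). In these ensembles the potential (1) is linear in $y$ for every $x\ge0$ (Theorem 3). Finally, the count remains accurate to $o(N)$ when the field and the coefficients are chosen after the graph has been seen (Theorem 4).

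Our method is an encoding argument. It borrows from work on the minrank of random graphs by Golovnev, Regev and Weinstein [11] and by Alon et al. [1], who describe a low-rank matrix by a row basis and a column basis of a suitable principal submatrix. Those papers determine a rank up to a constant factor, whereas we need it up to $o(N)$.

## II. Real and counted entropies

Fix column weights $\ell_1,\dots,\ell_N\ge1$ and row weights $k_1,\dots,k_M\ge1$, with common sum $K\ge2$. The *ensemble* is the uniform distribution on the $0/1$ matrices with these weights. A matrix is identified with its *Tanner graph*, whose $K$ edges join bits (columns) to checks (rows).

Give each vertex as many *sockets* as its degree. Among the $K!$ pairings of bit sockets with check sockets, let $\sigma$ be the fraction that create no multiple edge. Each matrix comes from exactly $\prod_i\ell_i!\prod_a k_a!$ of these. If the degrees are bounded, then $K=O(N)$, and for large $K$ the fraction $\sigma$ exceeds a positive constant depending only on the degree bound [3].

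Write $\Gamma(T)$ for the set of neighbors of a set $T$ of vertices. A set $T$ of erased bits provides $|T|$ unknowns subject to $|\Gamma(T)|$ equations. We define the *counted entropy* as the Hall deficiency
$$D(\xi)=\max_{T\subseteq\xi}\big(|T|-|\Gamma(T)|\big)=|\xi|-\nu(\xi), \tag{2}$$
where $\nu(\xi)$ is the size of a largest matching between $\xi$ and the checks. The second equality is the König–Ore formula. A nonzero minor requires a matching, and the core is one of the sets $T$, so
$$S\ \ge\ D\ \ge\ \max(0,N_c-M_c).$$

The maximum over $T$ is needed once rare events are allowed. For instance, a fraction $2^{-O(N)}$ of the $(3,6)$-regular codes split into two independent halves. Erase the first half entirely, and the second at a rate strictly between the iterative and maximum-likelihood thresholds. The second half then contributes a negative amount of order $N$ to $N_c-M_c$, but it cannot lower $S$.

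We measure the worst-case error of the count by
$$\Delta=\max_\xi\,[S(\xi)-D(\xi)]=\max_\xi\,[\nu(\xi)-\operatorname{rank}A_\xi].$$
One may also replace the ones of $A$ by nonzero *coefficients* from a field, and compute the rank over that field. This does not change $D$. Let $\Delta_q$ be the largest value of $\Delta$ over all coefficients in $\mathbb F_q$, so that $\Delta_2=\Delta$.

**Theorem 1.** *For every ensemble, every prime power $q$ and every integer $d\ge1$,*
$$\mathbb P[\Delta_q\ge d]\le\frac{(8q)^K}{\sigma\,d!}.$$
*In particular, for bounded degrees and fixed $q$, we have $\Delta_q=O(N/\log N)$ with probability tending to one, and for each fixed $\delta>0$,*
$$\mathbb P[\Delta_q\ge\delta N]\le N^{-\delta N}2^{O(N)}. \tag{3}$$

The proof is given in the next section. Here is the consequence for the formalism of [15].

**Corollary.** *Assume bounded degrees.*

*(a) $S/N$ satisfies a large deviation principle at speed $N$ if and only if $D/N$ does, and the rate functions are equal. This holds under the joint law of code and noise, and under the law of the noise for a typical sequence of codes.*

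*(b) For all real $x,y$, replacing $S$ by $D$ changes the expression under the limit in (1) by $o(1)$.*

*Proof.* By Theorem 1, $S/N$ and $D/N$ are exponentially equivalent in both settings. They take values in $[0,1]$, so (a) follows from [6, Theorem 4.2.13].

For (b), both versions of $(\mathbb E_\xi 2^{xS})^y$ lie between $2^{-|xy|N}$ and $2^{|xy|N}$. By (3), the codes with $\Delta\ge\delta N$ contribute negligibly. For the other codes the two versions differ by a factor at most $2^{|xy|\delta N}$, and $\delta$ is arbitrary. ∎

## III. Encoding method

We show that if $\Delta_q\ge d$, then $d$ edges of the graph can be recovered from the others and from $O(K\log q)$ bits of advice. Since $d$ edges can be reconnected in $d!$ ways, such graphs are rare.

Call a *truncation* of an $n\times n$ matrix $B$ any matrix obtained by partitioning $\{1,\dots,n\}$ and setting to zero the entries whose two indices lie in different parts. Truncation preserves the diagonal. We use Edmonds' matroid intersection theorem [8] in the following form. Given two $n\times e$ matrices $U$ and $U'$, either some set of $e$ row indices selects an invertible submatrix in both, or the row indices split into two sets $X,Y$ with $\operatorname{rank}U_X+\operatorname{rank}U'_Y<e$.

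**Lemma 1.** *Over any field, a square matrix $B$ has a truncation $B'$ such that $\operatorname{rank}B'\le\operatorname{rank}B$ and $B'$ has an invertible principal submatrix of order $\operatorname{rank}B'$.*

*Proof.* Choose a truncation $B'$ of largest nullity $e$. The matrix $B$ is itself a candidate, so $\operatorname{rank}B'\le\operatorname{rank}B$. Let the columns of $U$ and $U'$ be bases of the right and left kernels of $B'$.

Suppose the second alternative of Edmonds' theorem holds. The right kernel vectors that vanish on $X$ form a space of dimension $e-\operatorname{rank}U_X$, and they lie in the kernel of $B'_{YY}$. The left kernel vectors that vanish on $Y$ form a space of dimension $e-\operatorname{rank}U'_Y$, and they lie in the left kernel of $B'_{XX}$. Refining the partition by $\{X,Y\}$ therefore gives a truncation of nullity at least
$$2e-\operatorname{rank}U_X-\operatorname{rank}U'_Y>e,$$
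a contradiction.

So there is a set $J$ of $e$ indices on which no nonzero right or left kernel vector vanishes. Its complement $I$ indexes both a column basis and a row basis of $B'$. Hence $B'_{II}$ is invertible. ∎

*Proof of Theorem 1.* Take a pairing without multiple edges for which $\Delta_q\ge d$. Choose coefficients and a pattern $\xi$ with $\nu(\xi)-\operatorname{rank}A_\xi\ge d$. Let $B$ be the square submatrix spanned by a largest matching of $\xi$, ordered so that the matching is its diagonal. Its nullity is at least $d$.

Apply Lemma 1, and keep the indices of $I$ together with $d$ other indices. Call *hidden* the $d$ matching edges that belong to these other indices, and call all remaining edges of the graph *visible*. The submatrix of $B'$ that we have kept reads
$$\begin{pmatrix}V_{11}&V_{12}\\ V_{21}&V_{22}+H\end{pmatrix}.$$
Here $V_{11}=B'_{II}$, the blocks $V_{ij}$ involve only visible edges, and $H$ carries the hidden edges, with one nonzero entry in each row and column. This matrix has the same rank as its invertible block $V_{11}$, so
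$$H=V_{21}V_{11}^{-1}V_{12}-V_{22}. \tag{4}$$
Rows and columns may be indexed by the checks and bits themselves, so (4) can be evaluated without knowing the matching.

Now record:

1. the hidden sockets on both sides, in $\binom Kd^2$ ways;
2. the pairing of the other sockets, in $(K-d)!$ ways;
3. the sets of rows and columns of $V_{11}$, in at most $2^{M+N}\le4^K$ ways;
4. for each visible edge, its coefficient if it was kept and $0$ otherwise, in at most $q^K$ ways.

These data determine the four blocks $V_{ij}$, and hence $H$ by (4). No vertex has two hidden sockets, so the nonzero entries of $H$ determine the rest of the pairing. The number of pairings under consideration is thus at most
$$\binom Kd^2(K-d)!\,(4q)^K=\frac{K!}{d!}\binom Kd(4q)^K\le\frac{K!}{d!}\,8^Kq^K. \tag{5}$$
Dividing by $\sigma K!$ gives the bound. The remaining statements follow from $d!\ge(d/e)^d$. ∎

## IV. Regular LDPC codes

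In this section all bits have degree $\ell$ and all checks have degree $k$, with $2\le\ell<k$ fixed. We begin with the sharpness of Theorem 1.

**Theorem 2.** *(a) With probability tending to one, $\Delta=\Theta(N/\log N)$.*

*(b) There is $\delta_0(\ell,k)>0$ such that, for each fixed $\delta\in(0,\delta_0)$,*
$$\log\mathbb P[\Delta\ge\delta N]=-\delta N\log N+O(N).$$

Only the lower bounds remain to be proved, and both come from cycles. Consider a family of vertex-disjoint cycles, and let $U$ be the set of their checks. Call the family *isolated* if

- each bit on a cycle has exactly two neighbors in $U$, and
- each check outside $U$ has at most one neighbor in $\Gamma(U)$.

**Lemma 2.** *If the Tanner graph contains an isolated family of $d$ cycles, then $\Delta\ge d$.*

*Proof.* Erase the bits of the cycles and all bits outside $\Gamma(U)$. The rows of each cycle sum to zero in $A_\xi$, so $\operatorname{rank}A_\xi\le M-d$.

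The checks of $U$ can be matched along their cycles. Every other check has at least $k-1\ge\ell$ neighbors outside $\Gamma(U)$, and bits have degree $\ell$. By Hall's theorem these checks can be matched to bits outside $\Gamma(U)$. Thus $\nu(\xi)=M$. ∎

We also need a bound on short cycles. If $Ld\le K/2$, the expected number of sets of $d$ disjoint cycles of length at most $L$ is at most
$$\frac{\big(L(2k)^L\big)^d}{\sigma\,d!}. \tag{6}$$
Indeed, the sockets of a cycle of length $j$ can be chosen in at most $(Kk)^j$ ways, and each required pair of sockets is joined with conditional probability at most $2/K$.

*Proof of Theorem 2(b).* Let $F$ be the following graph. Start from a 4-cycle, complete the degrees of its two checks with new bits, and then complete the degrees of all bits with new, distinct checks. The graph $F$ is connected and has a single cycle, so it has the same number $h$ of vertices and of edges. The cycles of $d$ vertex-disjoint copies of $F$ form an isolated family.

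Let $d=\lceil\delta N\rceil$, with $\delta$ small enough that $hd\le M/2$. An ordered list of $d$ disjoint copies of $F$ can be placed on the vertices in at least $(M/2)^{hd}$ ways. All bits of these copies are saturated, so no further edge can duplicate one of their edges. By [3], applied to the residual degrees, each placement extends to at least $c\,(K-hd)!/(\ell!^Nk!^M)$ regular graphs, for a constant $c>0$.

A given regular graph admits $O(N)$ embeddings of $F$, so it arises from at most $d!\,2^{O(N)}$ placements. The ensemble has at most $K!/(\ell!^Nk!^M)$ elements. Hence
$$\mathbb P[\Delta\ge d]\ge\frac{c\,\big(M/(2K)\big)^{hd}}{d!\,2^{O(N)}}=N^{-\delta N}2^{-O(N)}.\qquad∎$$

*Proof of Theorem 2(a).* A graph with $n$ vertices and average degree $\bar d>2$ has a cycle of length at most $2\log_{\bar d-1}n+2$ [2]. Since $K-N-M\ge N/3$, there is a constant $c_1$ such that, after any $N/6$ edges or fewer are deleted, the Tanner graph still has a cycle of length at most $c_1\log N$.

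Fix an integer $b>k(c_1+1)$. With probability tending to one:

- there are at most $\log N$ cycles of length at most $8$;
- every connected subgraph with at most $(c_1+1)\log N$ vertices has a cycle space of dimension at most $b$.

The first property follows from (6) with $d=1$. A violation of the second on $v$ vertices is specified by a root, the sockets through which a spanning tree leaves each of its vertices, and $b+1$ further pairs of sockets. Its probability is at most $2N\,2^{kv}(2k^2v^2/K)^{b+1}$, and the sum over $v\le(c_1+1)\log N$ is $o(1)$.

Assume both properties. A *shortcut* of a cycle is a path of length at most $4$ that joins two distinct vertices of the cycle and shares no other vertex and no edge with it. We select cycles without shortcuts, one at a time.

Put $\rho=2^{b+1}+4$. Let $X$ consist of the vertices on previously selected cycles and on cycles of length at most $8$. As long as $|X|\le\varepsilon N$, for a small constant $\varepsilon$, deleting all vertices within distance $\rho$ of $X$ removes at most $N/6$ edges. What remains contains a cycle $\gamma_0$ of length at most $c_1\log N$.

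If $\gamma_j$ has a shortcut, let $\gamma_{j+1}$ consist of this shortcut and the shorter arc between its ends. The cycle $\gamma_j$ lies within distance $2j$ of $\gamma_0$. For $j\le2^b$ it is therefore at distance more than $4$ from $X$. In particular its length exceeds $8$, so that
$$|\gamma_{j+1}|\le|\gamma_j|/2+4<|\gamma_j|.$$
If the process reached $j=2^b$, the union of the $\gamma_j$ would be a connected graph with at most $(c_1+1)\log N$ vertices and more than $2^b$ distinct cycles. This is excluded. The process thus stops earlier, at a cycle without shortcuts, which we select.

We obtain $\Omega(N/\log N)$ cycles. They are at mutual distances greater than $4$, have no shortcuts, and meet no 4-cycle. A violation of the first isolation condition would give an edge between two cycles, or a chord. A violation of the second would give a path of length $4$ between two cycles, a shortcut, or a 4-cycle through a check of $U$. The family is therefore isolated, and Lemma 2 applies. ∎

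We now turn to the fluctuations from code to code, which the parameter $y$ in (1) was introduced to describe. The cavity analysis of [16] predicts that average and typical exponents agree when errors involve exponentially many codewords. For the potential itself, we find that no value of $y$ selects atypical codes.

**Theorem 3.** *Fix $0<p<1$ and $x\ge0$. The limit $\phi(x)$ exists, and for each $\varepsilon>0$ there is $c>0$ such that, for large $N$,*
$$\mathbb P_A\Big[\,\Big|\frac1N\log\mathbb E_\xi2^{xS}-\phi(x)\Big|>\varepsilon\Big]\le N^{-cN}. \tag{7}$$
*Consequently $\psi(x,y)=y\,\phi(x)$ for every real $y$. A bound of the same form holds for $|\mathbb E_\xi S/N-\bar s|>\varepsilon$, where $\bar s=\lim_{x\downarrow0}\phi(x)/x$ is the typical entropy density.*

Theorem 1 allows us to replace $S$ by $D$. The advantage is that the potential of $D$ is the value of a concave maximization problem, which can be solved locally. The next proof combines the control representation of exponential moments [7], threshold rounding [13] and projected gradient ascent.

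**Lemma 3.** *Fix $0<p<1$ and $x\ge0$. There are a constant $C$ and numbers $\phi_1,\phi_2,\dots$ such that, for every $n\ge1$ and every $(\ell,k)$-regular Tanner graph,*
$$\big|\log\mathbb E_\xi2^{xD}-N\phi_n\big|\le C\big(N/\sqrt n+\beta_n\big),$$
*where $\beta_n$ is the number of vertices whose ball of radius $2n+1$ contains a cycle.*

*Proof.* Give each bit $i$ an independent *mark* $(\tau_i,u_i)$, uniform in $[0,1]^2$. The *past* of $i$ consists of all the times $\tau_j$, and of those $u_j$ with $\tau_j<\tau_i$.

Let $\mathcal K$ be the set of families $z=(z_v)$ of $[0,1]$-valued functions of the marks, indexed by bits and checks, with the following constraint. For a bit $i$, the function $z_i$ depends only on $u_i$ and on the past of $i$, and it is nonincreasing in $u_i$. The set $\mathcal K$ is closed and convex for the norm $\|z\|^2=\sum_v\mathbb E z_v^2$. Put $\lambda(u)=\log\frac{u(1-p)}{p(1-u)}$ and
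$$\mathcal J(z)=N\log(1-p)+\mathbb E\Big[x\sum_i\min_{v\in\{i\}\cup\Gamma(i)}z_v-x\sum_az_a-\sum_i\lambda(u_i)z_i\Big],$$
where $i$ runs over bits and $a$ over checks. We claim that
$$\max_{\mathcal K}\mathcal J=\log\mathbb E_\xi2^{xD}. \tag{8}$$

The indicators $\mathbf 1\{z>\theta\}$ belong to $\mathcal K$, and $\mathcal J(z)=\int_0^1\mathcal J(\mathbf 1\{z>\theta\})\,d\theta$. So it suffices to consider $0/1$-valued $z$. Then $z_i=\mathbf 1\{u_i\le\pi_i\}$ almost surely, where $\pi_i$ is a function of the past of $i$. Let $\xi'=\{i:z_i=1\}$. By (2), the best choice of the $z_a$ turns the first two sums into $xD(\xi')$. Since $\lambda(u)$ is the derivative of the binary Kullback–Leibler divergence $\mathrm{KL}(u\|p)$, the value of $\mathcal J$ is then
$$x\,\mathbb E D(\xi')-\sum_i\mathbb E\,\mathrm{KL}(\pi_i\|p).$$
Condition on the times. By the chain rule and convexity, the last sum is at least the divergence of the law of $\xi'$ from the law of the channel noise. The Gibbs variational principle gives "$\le$" in (8). Equality is reached when the $\pi_i$ are the successive conditional erasure probabilities of the noise tilted by $2^{xD}$.

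The functional $\mathcal J$ is concave. A supergradient $\nabla(z)$ is obtained by sharing the weight of each minimum equally among the indices that attain it. Since $\lambda$ is square integrable, $\|\nabla(z)\|^2=O(N)$ uniformly in $z$. Let $\Pi$ be the projection onto $\mathcal K$, and set
$$z^0=0,\qquad z^{j+1}=\Pi\big(z^j+\nabla(z^j)/\sqrt n\big).$$
If $z^*$ is a maximizer, then
$$\|z^{j+1}-z^*\|^2\le\|z^j-z^*\|^2-\tfrac2{\sqrt n}\big(\mathcal J(z^*)-\mathcal J(z^j)\big)+O(N/n).$$
Summing over $j<n$ yields
$$0\le\mathcal J(z^*)-\frac1n\sum_{j<n}\mathcal J(z^j)=O(N/\sqrt n). \tag{9}$$

It remains to see that the iterates are local. The coordinate $\nabla_v(z)$ involves only the $z_w$ within distance $2$ of $v$ and, if $v$ is a bit, its mark. The projection acts on each coordinate separately, and at a check it simply clips to $[0,1]$. At a bit $i$, suppose that the function to be projected depends only on the marks of a set $W\ni i$. Averaging over the marks outside $W$ preserves the constraints on $z_i$, and does not increase the distance to that function. The projection thus depends only on the marks in $W$, and can be computed as if no other bits existed.

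By induction, $z^j_v$ is a function of the marked ball of radius $2j$ around $v$, given by the same rule in every graph. The average in (9) is therefore a sum, over vertices, of uniformly bounded terms determined by balls of radius $2n+1$. All bits whose ball is a tree contribute the same term, and so do all such checks. Take $\phi_n$ to be the bit term plus $\ell/k$ times the check term. ∎

*Proof of Theorem 3.* Fix $n$ and $\eta>0$. If $\beta_n\ge\eta N$, a greedy choice gives $\Omega(N)$ disjoint cycles of length at most $4n+3$. By (6), this has probability at most $N^{-cN}$ for some $c>0$.

In particular, there are graphs for which $\beta_n/N$ and $\beta_{n'}/N$ are both arbitrarily small. Lemma 3 then gives $|\phi_n-\phi_{n'}|\le C/\sqrt n+C/\sqrt{n'}$, so $\phi_n$ converges to a limit, which we call $\phi(x)$. Moreover,
$$0\le\log\mathbb E_\xi2^{xS}-\log\mathbb E_\xi2^{xD}\le x\Delta.$$
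Choosing $n$ large and $\eta$ small, we obtain (7) from Lemma 3 and (3).

The exceptional codes contribute at most $N^{-cN}2^{x|y|N}$ to the expectation in (1), which is negligible. Hence $\psi(x,y)=y\phi(x)$, and the case $y=1$ identifies our limit with the $\phi$ of (1).

Finally, erasing one more bit changes $S$ by at most one. The bounded differences inequality gives, for $x>0$,
$$\mathbb E_\xi S\le x^{-1}\log\mathbb E_\xi2^{xS}\le\mathbb E_\xi S+xN.$$
The last assertion follows by applying (7) with small $x$. ∎

Theorem 3 passes to every sub-ensemble that contains a fraction $N^{-o(N)}$ of the regular codes. Almost all of its members have potential $\phi(x)$ and entropy density $\bar s$, and so share the threshold at which $\bar s$ becomes positive. For example, the $m$-fold lifts of a fixed simple $(\ell,k)$-regular base graph number $m!^{K/m}=K!\,2^{-O(N)}$, so they form such a sub-ensemble. For spatially coupled ensembles, equality of entropy densities was obtained by interpolation in [10].

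## V. The large alphabet limit

Theorem 1 becomes empty when $q$ is a large power of $N$, and it says nothing about infinite fields. An adversary who controls $K$ real coefficients might hope to create many more dependencies. Let $\Delta_*$ be the largest value of $\Delta$ over all fields and all choices of nonzero coefficients, and put $t=\lceil\log K\rceil$.

**Theorem 4.** *For every ensemble and every integer $d\ge1$,*
$$\mathbb P[\Delta_*\ge d]\le\frac{(32t)^{2K}}{\sigma\,d!}.$$
*In particular, for bounded degrees, $\Delta_*=O(N\log\log N/\log N)$ with probability tending to one, and $\mathbb P[\Delta_*\ge\delta N]\le N^{-\delta N+o(N)}$ for each fixed $\delta>0$.*

We can no longer record the coefficients, so we count instead the permutations that (4) can produce as they vary. The zero-pattern bound of Rónyai, Babai and Ganapathy [18] gives $K^{O(K)}$, which does not improve on $d!$. We gain by testing $H$ on only $t$ vectors, and by treating the solutions of the corresponding linear systems as new variables. The dimension count below is in the spirit of Schönhage's proof of the degree bound [19]. The subset-sum argument that handles all fields at once is Nelson's [17].

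**Lemma 4.** *Let $V$ be a square matrix with diagonal blocks $V_{11}$ and $V_{22}$ of orders $m,d\ge1$, where $m+d\le K$. Suppose each entry of $V$ is either $0$ or one of the indeterminates $\alpha_1,\dots,\alpha_K$. Call a permutation matrix $H$ realizable if, for some field and some values of $\alpha$ in it, $V_{11}$ is invertible and (4) holds. Then at most $(11t)^{2K}$ permutation matrices are realizable.*

*Proof.* We may assume that some $H$ is realizable, so that $\det V_{11}$ is a nonzero integer polynomial. Fix a $d\times t$ matrix $Z$ with entries in $\{0,1\}$ and distinct rows. A permutation matrix $H$ is determined by $HZ$.

Let $X$ be an $m\times t$ matrix of $s=mt$ new indeterminates, and put
$$f=V_{11}X-V_{12}Z,\qquad Y=V_{21}X-V_{22}Z.$$
To each realizable $H$ associate the polynomial
$$g_H=\prod_{(HZ)_{aj}=1}Y_{aj}\prod_{(HZ)_{aj}=0}(1-Y_{aj}).$$
Let $\bar g_H\in\mathbb Q(\alpha)$ be its value at $X=V_{11}^{-1}V_{12}Z$. Let $r$ be the dimension of the $\mathbb Q$-span of the $\bar g_H$.

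We first bound $r$. Choose $g_1,\dots,g_r$ among the $g_H$ so that the $\bar g_i$ are linearly independent. Over the field $\mathbb Q(\alpha)$, the $s$ entries of $f$ are obtained from $X$ by an invertible affine change of variables. In these variables $g_i$ has constant term $\bar g_i$.

It follows that the products $g_if^\mu$, where $f^\mu$ runs over the monomials in the entries of $f$, are linearly independent over $\mathbb Q$. Indeed, in a nontrivial combination $\sum c_{i\mu}g_if^\mu$, take $\mu$ of least degree with some $c_{i\mu}\ne0$. The coefficient of $f^\mu$ is then $\sum_ic_{i\mu}\bar g_i\ne0$.

Restrict to monomials of degree at most $u=Kt^2$. The products then have degree at most $u+dt$ in $\alpha$, and at most $u+dt$ in $X$. Comparing dimensions,
$$r\binom{u+s}{s}\le\binom{u+dt+K}{K}\binom{u+dt+s}{s}.$$
Now $u+dt+K\le3Kt^2$, and
$$\binom{u+dt+s}{s}\Big/\binom{u+s}{s}\le(1+s/u)^{dt}\le(1+1/t)^{dt}\le e^K.$$
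Hence
$$r\le(3e^2t^2)^K\le(23t^2)^K. \tag{10}$$

We next bound the number $\mathcal N$ of realizable matrices in terms of $r$. The function $h_H=(\det V_{11})^{dt}\,\bar g_H$ is a product of $dt$ factors, each a signed sum of at most $d+1$ minors of $V$. Thus $h_H\in\mathbb Z[\alpha]$, and the absolute values of the coefficients of each factor sum to at most $(K+1)!$. Since $\mathcal N\le(K+1)!$, every sum of distinct polynomials $h_H$ has coefficients bounded in absolute value by
$$(K+1)!^{\,Kt+1}\le2^{K^4}.$$

At a point that realizes $H'$, in whatever field, $h_H$ is nonzero if and only if $H=H'$. The $2^{\mathcal N}$ subset sums of the $h_H$ are therefore distinct polynomials. They lie in a space of dimension $r$, whose elements are determined by a suitable set of $r$ coefficients. So $2^{\mathcal N}\le2^{(K^4+2)r}$. With $K^4+2\le5^K$ and (10), we get $\mathcal N\le(115t^2)^K\le(11t)^{2K}$. ∎

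*Proof of Theorem 4.* Lemma 1 holds over every field, so we may follow the proof of Theorem 1 and record only items 1–3. These determine a matrix $V$ as in Lemma 4, with one indeterminate for each visible edge. Edges that were not kept correspond to the value zero. Rescaling the rows of $(V_{21}\ \ V_{22})$ turns the nonzero entries of $H$ into ones. The hidden edges therefore form a realizable permutation. The factor $q^K$ in (5) is replaced by $(11t)^{2K}$, and $8\cdot11^2\le32^2$. ∎

The proofs of the Corollary and of Theorem 3 now apply to any choice of field and nonzero coefficients, even one that depends on the graph. With $S$ measured as a dimension, the potential $\phi(x)$ and the density $\bar s$ are those of the binary code.

## VI. Discussion

For bounded-degree ensembles, the extensive part of the entropy is a property of the Tanner graph alone. Neither an exponentially rare noise, nor an exponentially rare code, nor a choice of coefficients can separate it from the count (2). This justifies the use of counting in large deviation calculations, provided the count is maximized over subsets of the erased bits. Taking $\xi$ to be the set of all bits, and using the matching number from [4], also gives a short proof of the rank formula of [5] for bounded degrees.

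The uniformity in $\xi$ has uses outside the BEC. The generalized Hamming weights [20] are $w_j=\min\{|\xi|:S(\xi)\ge j\}$. If $e_j$ is the least size of a set $T$ with $|T|-|\Gamma(T)|\ge j$, then $e_{j-\Delta_*}\le w_j\le e_j$ over every field. Up to a shift of $o(N)$ in the index, the weight hierarchy of a typical bounded-degree code is thus given by the expansion of its graph.

The proofs also never use that coefficients outside the matching are nonzero. A regular digraph, with loops added and columns permuted, is a regular bipartite graph with one of its at most $2^K$ perfect matchings singled out. So a random regular digraph of fixed degree on $N$ vertices has minrank $N-O(N\log\log N/\log N)$ over all fields at once, with probability tending to one.

Our results have limits. They are asymptotic, and the constants make them uninformative at practical lengths. They identify the rate functions of $S$ and $D$ with each other without computing them. They do not resolve errors with $0<S=o(N)$, such as those caused by isolated codewords, so they do not by themselves give the block error exponent. Two questions are left open: whether Theorem 3 extends to $x<0$, and whether the factor $\log\log N$ in Theorem 4 can be removed.

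## References

[1] N. Alon, I. Balla, L. Gishboliner, A. Mond, and F. Mousset, "The minrank of random graphs over arbitrary fields," arXiv:1809.01873.

[2] N. Alon, S. Hoory, and N. Linial, "The Moore bound for irregular graphs," *Graphs Combin.*, 18:53–57, 2002.

[3] A. Békéssy, P. Békéssy, and J. Komlós, "Asymptotic enumeration of regular matrices," *Studia Sci. Math. Hungar.*, 7:343–353, 1972.

[4] C. Bordenave, M. Lelarge, and J. Salez, "Matchings on infinite graphs," *Probab. Theory Related Fields*, 157:183–208, 2013.

[5] A. Coja-Oghlan, A. A. Ergür, P. Gao, S. Hetterich, and M. Rolvien, "The rank of sparse random matrices," in *Proc. SODA*, 2020; arXiv:1906.05757.

[6] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[7] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley, 1997.

[8] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

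[9] R. G. Gallager, "Low-density parity-check codes," *IRE Trans. Inform. Theory*, 8:21–28, 1962.

[10] A. Giurgiu, N. Macris, and R. Urbanke, "Spatial coupling as a proof technique and three applications," *IEEE Trans. Inform. Theory*, 62, 2016.

[11] A. Golovnev, O. Regev, and O. Weinstein, "The minrank of random graphs," in *Proc. APPROX/RANDOM*, 2017; arXiv:1607.04842.

[12] M. Lelarge, "Bypassing correlation decay for matchings with an application to XORSAT," in *Proc. ITW*, 2013.

[13] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, 1983.

[14] C. Méasson, A. Montanari, and R. Urbanke, "Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inform. Theory*, 54:5277–5307, 2008.

[15] T. Mora and O. Rivoire, "Error exponents of low-density parity-check codes on the binary erasure channel," arXiv:cs/0605130, 2006.

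[16] T. Mora and O. Rivoire, "Statistical mechanics of error exponents for error-correcting codes," *Phys. Rev. E*, 74:056110, 2006.

[17] P. Nelson, "Almost all matroids are nonrepresentable," *Bull. London Math. Soc.*, 50:245–248, 2018.

[18] L. Rónyai, L. Babai, and M. K. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," *J. Amer. Math. Soc.*, 14:717–735, 2001.

[19] A. Schönhage, "An elementary proof for Strassen's degree bound," *Theoret. Comput. Sci.*, 3:267–272, 1976.

[20] V. K. Wei, "Generalized Hamming weights for linear codes," *IEEE Trans. Inform. Theory*, 37:1412–1418, 1991.
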